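# Neural Critics in Push-Sum Actor–Critic Learning Over Directed Graphs: Depth Determines Whose Return Is Maximized

Claude

*Autonomous unpublished manuscript*

***Abstract*— The push-sum actor–critic (AC) algorithm of Dai, Yu, Wang, and Baldi trains the critic at the push-sum numerator and uses it at the push-sum ratio. The algorithm is stated for general critics and was analyzed for linear ones. This article determines what it learns with an overparameterized neural critic. The agents still reach consensus, but they maximize a weighted sum of their returns. The weights are given by a reproducing kernel that depends on the architecture and on the Perron vector of the graph. For a ReLU network with $h\ge3$ hidden layers, some weights are negative on every fixed graph with more than $h$ distinct Perron entries, however small the imbalance. Agents with identical rewards can converge to the worst policy. Convergence is proved for the stochastic two-timescale recursion over fixed and periodically changing topologies, locally for arbitrary rewards and from random initialization for small rewards. The critics that preserve the intended solutions on all graphs are shown to be those homogeneous of degree one, up to an offset.**

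***Index Terms*— Christoffel–Darboux kernel, directed graph, distributed actor–critic (AC) algorithm, multiagent reinforcement learning (MARL), neural network, push-sum protocol.**

## I. Introduction

Cooperative multiagent reinforcement learning (MARL) concerns agents that receive private rewards and wish to maximize the average of their returns. In the distributed actor–critic (AC) method of Zhang *et al.* [1], each agent takes a temporal difference (TD) step and averages its critic with those of its neighbors. All rewards count equally because the weights are doubly stochastic in expectation.

On a directed graph, column stochastic weights are easier to obtain. The push-sum protocol [2], [3] corrects their imbalance by mixing a numerator and a scalar denominator and taking the ratio. Lin *et al.* [4] brought this protocol to AC learning. They evaluate the TD step at the ratio, as is also done in decentralized deep learning [5]. Dai *et al.* [6, Algorithm 2] made a different choice and evaluate the TD step at the *numerator*. For a linear critic, the average numerator then follows the centralized TD recursion exactly. Their algorithm is written for an arbitrary critic, which raises a question: whose return does it maximize when the critic is a neural network?

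Earlier results do not answer this question. The guarantees in [4], [6], and the recent work [7] are for linear critics. Uncorrected row stochastic mixing is known to select a convex combination of the agents' solutions [8], and the benefit of push-sum normalization has been measured experimentally [9]. For a single agent, nonlinear TD learning can diverge [10], homogeneity of the critic helps stability [11], and overparameterized critics converge in the lazy regime [12], [13]. We know of no result that identifies the limit of the algorithm in [6] for a nonlinear critic.

The mechanism turns out to be a regression. Each numerator approaches a multiple $\sigma^i w$ of a common parameter $w$, so each agent trains a differently scaled copy of one network. Together, the agents fit their individual action value functions as a function of the scale $\sigma$, and the actors read the fitted curve at $\sigma=1$. The main contributions are as follows.

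1) We show that the algorithm learns $\sum_i\lambda_iQ^i_\theta$ and ascends $\sum_i\lambda_iJ^i(\theta)$, with explicit weights $\lambda_i$. We identify all regular limits and prove convergence with Markovian samples and a moving actor (Theorems 1 and 2).
2) For ReLU networks with $h$ hidden layers, the weights come from a Christoffel–Darboux kernel. Unlike in [8], they need not form a convex combination. On a fixed graph with more than $h$ distinct scales, at least $\lfloor(h-1)/2\rfloor$ of them are negative, and this effect persists as the imbalance tends to zero (Theorem 3).
3) We characterize the critics that preserve the intended solutions (Theorem 4). Deep networks with normalized hidden layers do, so Theorem 2 gives a guarantee for the intended objective beyond linear critics. Among critics that are continuously differentiable everywhere, only affine ones do.

Section II collects preliminaries, and Section III states the problem. Section IV recalls the algorithm and defines the weights. Section V contains the results, Section VI gives examples, and Section VII concludes.

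Throughout, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and smooth means $C^\infty$. For a vector-valued map, $\nabla$ denotes the Jacobian. We write $\mathcal H=\{q\in\mathbb R^n:\mathbf 1^\top q=0\}$, and $\bar q$ is the orthogonal projection of $q\in\mathbb R^n$ onto $\mathcal H$.

## II. Preliminaries

### A. Preliminaries on Directed Graphs

There are $N\ge2$ agents. At time $t$ they use a nonnegative matrix $C(t)=[c_{ij}(t)]$ with positive diagonal, where $c_{ij}(t)>0$ means that $i$ hears $j$. The *equal-split rule* of [6] gives each edge leaving $j$ the weight $1/d_j(t)$, where $d_j(t)$ counts the out-neighbors of $j$, including $j$.

*Assumption 1:* The matrices $C(t)$ are column stochastic and have period $\tau\ge1$. The union of their graphs over a period is strongly connected.

*Lemma 1:* There is a unique $\tau$-periodic sequence of positive vectors $\sigma_t=(\sigma^1_t,\dots,\sigma^N_t)^\top$ with $\sigma_{t+1}=C(t)\sigma_t$ and $\mathbf 1^\top\sigma_t=N$. There are $M_0\ge1$ and $\rho\in(0,1)$ such that

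$$\|C(t-1)\cdots C(l)x\|\le M_0\rho^{t-l}\|x\|\quad\text{if }\mathbf 1^\top x=0,\ t\ge l.\tag{1}$$

*Proof:* The product over a period is column stochastic and primitive. Apply the Perron–Frobenius theorem. ∎

We call the numbers $\sigma^i_t$ *scales* and let $\Sigma$ be the set of their values. Averages over agents and phases are written

$$\langle f^i_t\rangle=\frac1{N\tau}\sum_{i=1}^N\sum_{t=0}^{\tau-1}f^i_t,$$

so that $\langle\sigma^i_t\rangle=1$. For a fixed graph we drop $t$. In that case $\Sigma=\{1\}$ exactly when $C$ is doubly stochastic.

### B. Preliminaries on Markov Chains

Let $P$ be an irreducible transition matrix on $n$ points, and let the diagonal matrix $D$ carry its stationary distribution. The matrix $L=D(I-P)$ satisfies $L\mathbf 1=0$, $\mathbf 1^\top L=0$, and

$$q^\top Lq=\tfrac12\sum_{x,x'}D_{xx}P_{xx'}(q_x-q_{x'})^2>0,\quad q\in\mathcal H\setminus\{0\}.\tag{2}$$

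In particular, $L$ maps $\mathcal H$ bijectively onto itself.

## III. Problem Setup

We use the multiagent Markov decision process of [1] and [6]. All agents observe $x_t=(s_t,a_t)$, which ranges over $n\ge2$ pairs of a state and a joint action. Agent $i$ draws $a^i_{t+1}$ from $\pi^i_{\theta^i_t}(s_{t+1},\cdot)$ and alone observes its reward $r^i_{t+1}$. The joint parameter $\theta$ lies in a compact set $\Theta=\prod_i\Theta^i$. Let $P^\theta$ be the transition matrix of $x_t$ under $\pi_\theta$.

*Assumption 2:* On a neighborhood of $\Theta$, the policies are positive and smooth in $\theta$, and $P^\theta$ is irreducible and aperiodic. The rewards are uniformly bounded, and $r^i_{t+1}$ has conditional mean $R^i(x_t)$ given the past.

Define $D_\theta$ and $L_\theta$ from $P^\theta$ as in Section II-B. The return of agent $i$ is $J^i(\theta)=\mathbf 1^\top D_\theta R^i$. Its action value function is the unique $Q^i_\theta\in\mathcal H$ with

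$$(I-P^\theta)Q^i_\theta=R^i-J^i(\theta)\mathbf 1.\tag{3}$$

The intended objective is $\frac1N\sum_iJ^i(\theta)$. For a table $q\in\mathbb R^n$, put $A^i(x;q,\theta)=q(s,a)-\sum_b\pi^i_{\theta^i}(s,b)q(s,b,a^{-i})$ and

$$g^i(q,\theta)=\sum_x(D_\theta)_{xx}\,A^i(x;q,\theta)\,\nabla_{\theta^i}\log\pi^i_{\theta^i}(s,a^i).\tag{4}$$

The stacked vector $g(q,\theta)$ is linear in $q$ and depends only on $\bar q$. The policy gradient theorem, applied to the reward $R^j$, reads as follows.

*Lemma 2 [1, Th. 3.1]:* $g(Q^j_\theta,\theta)=\nabla J^j(\theta)$ for every $j$.

## IV. Distributed AC Algorithm With a Neural Critic

### A. The Algorithm

A critic is a map $w\mapsto Q(w)=(Q(x;w))_x$ from $\mathbb R^K$ to $\mathbb R^n$. We assume that $Q$ and its gradient are measurable and locally bounded, with any convention at points of nondifferentiability. Algorithm 2 of [6] is

$$\begin{cases}
\mu^i_{t+1}=\mu^i_t+\beta_t(r^i_{t+1}-\mu^i_t)&\text{(5a)}\\
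o^i_{t+1}=\sum_jc_{ij}(t)o^j_t&\text{(5b)}\\
\tilde w^i_{t+1}=\sum_jc_{ij}(t)\tilde w^j_t+\beta_t\tilde\delta^i_t\nabla_wQ(x_t;\tilde w^i_t)&\text{(5c)}\\
w^i_{t+1}=(1/o^i_{t+1})\sum_jc_{ij}(t)\tilde w^j_t&\text{(5d)}\\
\theta^i_{t+1}=\Gamma^i\big(\theta^i_t+\gamma_tA^i(x_t;Q(w^i_t),\theta_t)\nabla_{\theta^i}\log\pi^i_{\theta^i_t}(s_t,a^i_t)\big)&\text{(5e)}
\end{cases}$$

where $\tilde\delta^i_t=r^i_{t+1}-\mu^i_t+Q(x_{t+1};\tilde w^i_t)-Q(x_t;\tilde w^i_t)$ and $\Gamma^i$ projects onto $\Theta^i$. We start from $o^i_0=1$ and $\tilde w^i_0=w^i_0=w_0$.

*Assumption 3:* The stepsizes are deterministic and nonincreasing, with $0<\gamma_t\le\beta_t$, $\sum_t\gamma_t=\infty$, and $\sum_t\beta_t^2<\infty$.

### B. Scale Profiles and Weights

A *profile* is a nonzero linear space $\mathcal V$ of real functions on $\Sigma\cup\{1\}$ in which only the zero function vanishes on all of $\Sigma$. Choose a basis $f_1,\dots,f_m$ that is orthonormal for the inner product $\langle f(\sigma^i_t)\tilde f(\sigma^i_t)/\sigma^i_t\rangle$. The reproducing kernel and the *weights* are

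$$\mathcal K(\sigma,\sigma')=\sum_{k=1}^mf_k(\sigma)f_k(\sigma'),\qquad\lambda_i=\frac1{N\tau}\sum_{t=0}^{\tau-1}\frac{\mathcal K(1,\sigma^i_t)}{\sigma^i_t}.\tag{6}$$

Put $J_\lambda=\sum_i\lambda_iJ^i$.

*Definition 1:* A parameter $w^\circ$ is *regular* for $\mathcal V$ if the following conditions hold. First, $Q$ is smooth near $\sigma w^\circ$ for each $\sigma\in\Sigma\cup\{1\}$. Second, for these $\sigma$ and all $w$ near $w^\circ$,

$$\bar Q(\sigma w)=\sum_{k=1}^mf_k(\sigma)u_k(w).\tag{7}$$

Third, the derivative of $u=(u_1,\dots,u_m)$ at $w^\circ$ maps onto $\mathcal H^m$.

Regular parameters form an open set. The third condition is an overparameterization condition of the kind used in [12] and [13], and Section V-B verifies it for ReLU networks. Finally, define

$$u^*_k(\theta)=\big\langle f_k(\sigma^i_t)Q^i_\theta/\sigma^i_t\big\rangle,\quad\text{so that}\quad\sum_kf_k(1)u^*_k(\theta)=\sum_i\lambda_iQ^i_\theta.\tag{8}$$

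*Remark 1:* The curve $\sigma\mapsto\sum_kf_k(\sigma)u^*_k(\theta)$ is the least squares fit to the points $(\sigma^i_t,Q^i_\theta)$ with weights $1/\sigma^i_t$. If $\mathcal V=\operatorname{span}\{\sigma\}$, as for a linear critic, then $f_1(\sigma)=\sigma$ and $\lambda_i=1/N$.

## V. Theoretical Results

Assumptions 1–3 are in force throughout.

### A. Convergence of the Algorithm

Let $\hat w_t=\frac1N\sum_i\tilde w^i_t$, $z_t=(\hat w_t,\mu_t)$, and $\zeta_t=(z_t,\theta_t)$. Let $\Delta_t$ stack the vectors $\Delta^i_t=\tilde w^i_t-\sigma^i_t\hat w_t$. At a point $\zeta=(z,\theta)=(w,\mu,\theta)$, write $g=g(Q(w),\theta)$ and define $F=(F_w,F_\mu)$ by $F^i_\mu=J^i(\theta)-\mu^i$ and

$$F_w=\big\langle\nabla Q(\sigma^i_tw)^\top D_\theta\big[R^i-\mu^i\mathbf 1-(I-P^\theta)Q(\sigma^i_tw)\big]\big\rangle.\tag{9}$$

The next lemma, proved in the Appendix, shows that $F$ and $g$ are the mean fields of the critic and the actor.

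*Lemma 3:* Let $\mathcal Z$ be a compact set of points $\zeta$ with $w$ regular and $\theta\in\operatorname{int}\Theta$. Let $f$ be smooth near $\mathcal Z$, and let $\varrho>0$. Let $T$ be the first time $t\ge t_0$ at which $\zeta_t\notin\mathcal Z$ or some $\|\tilde w^i_t\|$ or $\|w^i_t\|$ exceeds $\varrho$. If $\sum_{t\ge t_0}\beta_t^2\le\varepsilon^2$ and $\varepsilon$ is small enough, then for $t_0\le t<T$,

$$f(\zeta_t)=f(\zeta_{t_0})+\sum_{l=t_0}^{t-1}\big(\beta_l\,\partial_zf\,F+\gamma_l\,\partial_\theta f\,g\big)(\zeta_l)+E_t,\tag{10}$$

where $\mathbb E\sup_{t_0\le t<T}\|E_t\|=O(\varepsilon)$. On $\{T=\infty\}$, $E_t$ converges almost surely (a.s.) and $w^i_t-\hat w_t\to0$. Moreover, $\|\Delta_t\|\le M_0\|\Delta_{t_0}\|+O(\varepsilon)$ for $t_0\le t\le T$. The constants do not depend on $t_0$ or on the stepsizes.

Define the error $e=(e_u,e_\mu)$ by $e_u=u(w)-u^*(\theta)$ and $e^i_\mu=\mu^i-J^i(\theta)$.

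*Lemma 4:* Near a regular parameter, there are smooth matrix functions $X(w)$ and $Y(\theta)$, where $Y(\theta)$ has range in $\mathcal H^m$, such that

$$F_w=-\nabla u(w)^\top\big[(I_m\otimes L_\theta)e_u+Y(\theta)e_\mu\big]-X(w)e_\mu,\qquad F_\mu=-e_\mu,\tag{11}$$

$$g=\nabla J_\lambda(\theta)+O(\|e_u\|).\tag{12}$$

*Proof:* Write $D_\theta\mathbf 1=\eta_\theta+\mathbf 1/n$ with $\eta_\theta\in\mathcal H$. By (3), the vector multiplying $\nabla Q(\sigma^i_tw)^\top$ in (9) equals

$$L_\theta\big(Q^i_\theta-\bar Q(\sigma^i_tw)\big)-e^i_\mu\eta_\theta-e^i_\mu\mathbf 1/n.$$

The last term gives $-X(w)e_\mu$. The other two lie in $\mathcal H$. Differentiating (7) in $w$ gives

$$\nabla Q(\sigma w)^\top q=\sigma^{-1}\sum_kf_k(\sigma)\nabla u_k(w)^\top q,\qquad q\in\mathcal H.$$

By orthonormality, $\langle f_k(\sigma^i_t)\bar Q(\sigma^i_tw)/\sigma^i_t\rangle=u_k(w)$. Together with (8), this yields (11), where block $k$ of $Y(\theta)e_\mu$ is $\langle f_k(\sigma^i_t)e^i_\mu/\sigma^i_t\rangle\eta_\theta$.

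By (7) and (8), $\bar Q(w)=\sum_i\lambda_iQ^i_\theta+O(\|e_u\|)$. Lemma 2 and linearity now give (12). ∎

*Theorem 1:* Consider the event that the $\tilde w^i_t$ are bounded and $\zeta_t$ converges to a point $(w_\infty,\mu_\infty,\theta_\infty)$ with $w_\infty$ regular and $\theta_\infty\in\operatorname{int}\Theta$. Almost surely on this event, $w^i_t\to w_\infty$ for all $i$, and

$$\bar Q(w_\infty)=\sum_i\lambda_iQ^i_{\theta_\infty},\qquad\nabla J_\lambda(\theta_\infty)=0.$$

*Proof:* The event is covered by the events $\{T=\infty\}$ for countably many choices of $(\mathcal Z,\varrho,t_0)$. Apply Lemma 3 with $f(\zeta)=\zeta$. The series $\sum_t\beta_tF(\zeta_t)$ and $\sum_t\gamma_tg(\zeta_t)$ converge, so $F=0$ and $g=0$ at the limit. By (11), $e_\mu=0$. Since $\nabla u^\top$ is injective on $\mathcal H^m$, (2) gives $e_u=0$. Now use (7), (8), and (12). ∎

We next show that such limits occur. Let $\theta^*$ be a local maximum of $J_\lambda$ with negative definite Hessian, and put $U(\theta)=J_\lambda(\theta^*)-J_\lambda(\theta)$. A *basin* of $\theta^*$ is a compact neighborhood $\mathcal B\subset\operatorname{int}\Theta$ that contains no other critical point of $J_\lambda$, with $U$ equal to a constant $U_0$ on $\partial\mathcal B$ and $U<U_0$ inside. Every such maximum in $\operatorname{int}\Theta$ has a basin.

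*Theorem 2:* Let $\mathcal B$ be a basin of $\theta^*$, and let $w^\circ$ be regular. Run (5) with the rewards $\kappa r^i_t$ in either of the following cases.

- (a) $\kappa=1$, $u(w^\circ)=u^*(\theta^*)$, and $(w_0,\mu_0,\theta_0)$ is close enough to $(w^\circ,(J^i(\theta^*))_i,\theta^*)$.
- (b) $u(w^\circ)=0$, $w_0=w^\circ$, $\mu_0=0$, $\theta_0$ is any interior point of $\mathcal B$, and $\kappa>0$ is small enough.

For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $\sum_t\beta_t^2\le\varepsilon^2$ and $\gamma_t\le\varepsilon\beta_t$ for all $t$, then with probability at least $1-\delta$, all $w^i_t$ converge to one regular parameter and

$$\theta_t\to\theta^*,\qquad\bar Q(w^i_t)\to\kappa\sum_j\lambda_jQ^j_{\theta^*}.$$

*Proof:* Put $\Upsilon(z)=(u(w),\mu)$ and $v(\theta)=\kappa\,(u^*(\theta),(J^i(\theta))_i)$. For the scaled rewards, Lemma 4 holds with $e=\Upsilon(z)-v(\theta)$ and $g=\kappa\nabla J_\lambda+O(\|e\|)$. Let $\omega=\kappa\|\nabla J_\lambda(\theta)\|$. Let $z^\circ$ be $(w^\circ,(J^i(\theta^*))_i)$ in case (a) and $(w^\circ,0)$ in case (b). All constants in Steps 1 and 2 are independent of $\kappa\in(0,1]$.

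*Step 1: A Lyapunov function.* As in [13], we measure the critic error with a frozen Gram matrix. The operator $S(w)=\nabla u(w)\nabla u(w)^\top$ is positive definite on $\mathcal H^m$. By (2) and continuity, there are $r,\alpha>0$ such that, whenever $\|z-z^\circ\|\le2r$ and $\theta\in\mathcal B$, the parameter $w$ is regular and

$$q^\top S(w^\circ)^{-1}S(w)(I_m\otimes L_\theta)q\ge\alpha\|q\|^2,\qquad q\in\mathcal H^m.$$

Set

$$V=\alpha^{-1}e_u^\top S(w^\circ)^{-1}e_u+M_1\|e_\mu\|^2+\kappa U(\theta).$$

By (11), if $M_1$ is large enough,

$$\partial_zV\,F\le-2\|e_u\|^2+O(\|e_u\|\|e_\mu\|)-2M_1\|e_\mu\|^2\le-\|e\|^2.$$

Also $\partial_\theta V=-\kappa\nabla J_\lambda^\top+O(\|e\|)$, so $\partial_\theta V\,g\le-\omega^2/2+O(\|e\|^2)$. Hence, for small $\varepsilon$,

$$\beta_t\,\partial_zV\,F+\gamma_t\,\partial_\theta V\,g\le-\tfrac12\big(\beta_t\|e\|^2+\gamma_t\omega^2\big).\tag{13}$$

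The point $\theta^*$ is nondegenerate and is the only critical point in $\mathcal B$. Thus $U$, $\|\theta-\theta^*\|^2$, and $\|\nabla J_\lambda\|^2$ are within constant factors of one another on $\mathcal B$. It follows that

$$\|v(\theta)-v(\theta^*)\|=O(\omega),\qquad\|e\|+\omega=O(\sqrt V).\tag{14}$$

*Step 2: Motion along the equilibria.* The function $V$ does not control motion within a level set of $\Upsilon$, so we construct a nearly conserved quantity. For $(q,p)\in\mathcal H^m\times\mathbb R^N$, let

$$G(z)(q,p)=(\nabla u(w)^\top q+X(w)p,\ p).$$

By (11), $F$ lies in the range of $G$. The map $\nabla\Upsilon\,G$ is block triangular with diagonal blocks $S(w)$ and $I$, so it is invertible. Put $B=G(\nabla\Upsilon\,G)^{-1}$ and $\Pi=I-B\nabla\Upsilon$. Then $\Pi B=0$ and $\Pi F=0$.

The Newton map $\Psi(z,v)=z-B(z)(\Upsilon(z)-v)$ satisfies

$$\partial_z\Psi=\Pi(z)+O(\|\Upsilon(z)-v\|),\qquad\partial_v\Psi=B(z).$$

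Let $z'=\Psi(z,v(\theta))=z+O(\|e\|)$, and define $\Phi(z,\theta)=\Psi(z',v(\theta^*))$. For a small enough constant $V_1\le1$, the map $\Phi$ is smooth near

$$\mathcal Z=\{(z,\theta):\|z-z^\circ\|\le r,\ \theta\in\mathcal B,\ V\le V_1\}.$$

By (14), both $\Upsilon(z')-v(\theta^*)$ and $\Phi-z$ are $O(\|e\|+\omega)$ on $\mathcal Z$. Since $\Pi F=0$ and $F=O(\|e\|)$, the chain rule gives $\partial_z\Phi\,F=O(\|e\|^2)$. Since $\Pi B=0$, it also gives

$$\partial_\theta\Phi=\big(\Pi(z)+O(\|e\|+\omega)\big)B(z)\nabla v(\theta)=O(\|e\|+\omega).$$

As $g=O(\|e\|+\omega)$ and $\gamma_t\le\beta_t$, we obtain

$$\beta_t\,\partial_z\Phi\,F+\gamma_t\,\partial_\theta\Phi\,g=O\big(\beta_t\|e\|^2+\gamma_t\omega^2\big).\tag{15}$$

*Step 3: The iterates stay in $\mathcal Z$.* Apply Lemma 3 with $t_0=0$ to $V$ and $\Phi$. Fix $\eta\in(0,1)$, and let $\Omega$ be the event that both error terms stay below $\eta$ in norm before time $T$. By Markov's inequality, $\mathbb P(\Omega)\ge1-O(\varepsilon/\eta)$. Write $V_0=V(\zeta_0)$. On $\Omega$ and for $t<T$, (13)–(15) give

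$$V(\zeta_t)+\tfrac12\sum_{l<t}\big(\beta_l\|e_l\|^2+\gamma_l\omega_l^2\big)\le V_0+\eta,\qquad\|z_t-z_0\|\le M_2\sqrt{V_0+\eta},\tag{16}$$

with $M_2$ independent of $\kappa$. The hypotheses ensure that

$$V_0<\min(V_1,\kappa U_0),\qquad\|z_0-z^\circ\|+M_2\sqrt{V_0}<r.$$

Indeed, in case (a) both $V_0$ and $\|z_0-z^\circ\|$ are as small as we wish. In case (b), $z_0=z^\circ$ and $V_0=\kappa U(\theta_0)+O(\kappa^2)$, with $U(\theta_0)<U_0$.

Choose $\eta$ so that these strict inequalities persist with $V_0+\eta$ in place of $V_0$. Then (16) confines $\zeta_t$, for $t<T$, to a fixed compact subset of $\operatorname{int}\mathcal Z$. Each step has length $O(\varepsilon)$, so $\zeta_t$ cannot leave $\mathcal Z$ at time $T$.

For small $\varepsilon$, we also have $\|\Delta_t\|\le M_0\|\Delta_0\|+1$ for $t\le T$. This bounds $\tilde w^i_t$ independently of $\varrho$. It then bounds $w^i_t$ by (5d), since $\inf_to^i_t>0$ by Lemma 1. Choosing $\varrho$ above these bounds, and then $\varepsilon$ small, gives $T=\infty$ on $\Omega$ and $\mathbb P(\Omega)\ge1-\delta$.

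*Step 4: Convergence.* Almost surely on $\Omega$, $V(\zeta_t)$ converges by (10) and (13). By (16) and $\sum_t\gamma_t=\infty$, the quantity $\|e_t\|+\omega_t$ tends to zero along a subsequence. Hence $V(\zeta_t)\to0$, so $e_t\to0$ and $\theta_t\to\theta^*$. By (10), (15), and (16), $\Phi(\zeta_t)$ converges, and therefore so does $z_t$. Lemma 3, (7), and (8) complete the proof. ∎

*Remark 2:* The stepsize conditions hold for $\beta_t=(t+t_1)^{-0.65}$ and $\gamma_t=(t+t_1)^{-0.85}$ with large $t_1$. These are the exponents used in [6]. For a frozen policy, delete $\theta$, $U$, and $\omega$ from the proofs and use $\sum_t\beta_t=\infty$. The statements about the critic then hold for every policy.

### B. Profiles of Neural Critics

Let the inputs $\phi(x)$ be distinct vectors. The ReLU critic with $h$ hidden layers is

$$y_0=\phi(x),\quad y_\ell=\max(W_\ell y_{\ell-1}+b_\ell,0),\quad Q(x;w)=W_{h+1}y_h+b_{h+1},\tag{17}$$

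where $w$ collects all weights and biases. If $|\Sigma|\ge h$, then

$$\mathcal V_h=\operatorname{span}\{\sigma^2,\sigma^3,\dots,\sigma^{h+1}\}$$

is a profile.

We use the doubling device from lazy training [12]. Draw a network of widths $k_1,\dots,k_h$ with independent centered Gaussian entries in $b_1$ and in all $W_\ell$, and with the other biases zero. Place two copies side by side, with zero cross connections and opposite output weights. Call the result a *symmetric initialization*. All its parameters are trained.

*Lemma 5:* Let $|\Sigma|\ge h$ and $\delta\in(0,1)$. If $k_1,\dots,k_h$ are chosen successively large enough, then with probability at least $1-\delta$, the symmetric initialization $w^\circ$ is regular for $\mathcal V_h$ and $u(w^\circ)=0$. For these widths, every element of $\mathcal H^h$ equals $u(w)$ for some regular $w$.

*Proof:* Order the pairs as $x^1,\dots,x^n$ so that some linear functional of $\phi(x^l)$ increases strictly with $l$. Say that a hidden unit has *type $j$* if it is active at $x^l$ exactly when $l\ge j$. In the first layer, each type has positive probability.

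If layer $\ell$ contains every type, these units give a nonsingular triangular submatrix of $[y_\ell(x^1),\dots,y_\ell(x^n)]$. Conditionally on the layers so far, each unit of the next layer therefore has a nondegenerate Gaussian vector of preactivations. Each type again has positive probability, and a.s. no preactivation vanishes. Choosing the widths in turn, we ensure with probability at least $1-\delta$ that every layer contains every type.

Since $b_2=\dots=b_h=0$ at $w^\circ$, scaling $w^\circ$ by $\sigma>0$ changes no activation sign. Hence the diagonal $0$–$1$ activation matrices $\Lambda_\ell(x)$ are the same at all points $\sigma w$ with $\sigma\in\Sigma\cup\{1\}$ and $w$ near $w^\circ$. Put

$$\varphi_\ell(x)^\top=W_{h+1}\Lambda_h(x)W_h\cdots W_{\ell+1}\Lambda_\ell(x).$$

Then

$$Q(x;\sigma w)=\sigma^{h+1}\varphi_1(x)^\top(W_1\phi(x)+b_1)+\sum_{\ell=2}^h\sigma^{h+2-\ell}\varphi_\ell(x)^\top b_\ell+\sigma b_{h+1}.\tag{18}$$

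The last term does not depend on $x$, so (7) holds with $\mathcal V_h$.

The bias $b_\ell$ enters only the coefficient of $\sigma^{h+2-\ell}$. For regularity, it thus suffices that $\varphi_\ell(x^1),\dots,\varphi_\ell(x^n)$ be linearly independent for each $\ell$. The entry of $\varphi_\ell(x^l)$ at a unit of type $j$ vanishes for $l<j$. For $l=j$ and given activation matrices, this entry is a nonzero polynomial in the Gaussian weights, because it contains the monomial of a path through units of type 1. There are finitely many such polynomials, so a.s. none vanishes. This proves independence. The two copies cancel at every scale, so $u(w^\circ)=0$.

Finally, let $q\in\mathcal H^h$. Since $u$ is a submersion at $w^\circ$, some regular $w$ has $u(w)=cq$ with $c>0$ small. Dividing $W_{h+1}$ by $c$ divides $u$ by $c$ and preserves regularity. ∎

Thus both cases of Theorem 2 apply to (17). If the biases $b_2,\dots,b_h$ are removed from the architecture, the same proof gives the profile $\operatorname{span}\{\sigma^{h+1}\}$, with no condition on $|\Sigma|$. On a fixed graph, its weights are

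$$\lambda_i=(\sigma^i)^h\Big/\sum_j(\sigma^j)^{2h+1}.\tag{19}$$

As $h$ grows, the agents with the largest scale dominate.

### C. The Weights of a ReLU Critic

Let the graph be fixed, with $|\Sigma|\ge h$. By (6) and the reproducing property, the weights for $\mathcal V_h$ are $\lambda_i=\sigma^iq(\sigma^i)$, where $q$ is the unique polynomial of degree less than $h$ such that

$$\sum_i\lambda_i(\sigma^i)^2p(\sigma^i)=p(1)\quad\text{whenever }\deg p<h.\tag{20}$$

In other words, $q$ is the Christoffel–Darboux kernel [14] of the measure $\sum_i(\sigma^i)^3\delta_{\sigma^i}$, with one argument set to $1$.

*Theorem 3:* These weights have the following properties.

- (a) If $C$ is not doubly stochastic, then $\lambda$ is not a multiple of $\mathbf 1$.
- (b) At least $\lfloor(h-1)/2\rfloor$ weights are negative, unless $|\Sigma|=h$ and $1\in\Sigma$. In that exceptional case, only agents of scale $1$ have nonzero weight.
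- (c) Along a sequence of graphs, let $\sigma^i=1+\epsilon\xi_i$ with $0<\epsilon\to0$. Suppose that the empirical moments of the $\xi_i$ converge to those of a law $\nu$ with at least $h$ support points. Then $N\lambda_i=\sigma^i\tilde q(\xi_i)$, where the polynomial $\tilde q$ converges coefficientwise to $\sum_{k<h}p_k(0)p_k(\cdot)$. Here the $p_k$ are the orthonormal polynomials of $\nu$.

*Proof:* Taking $p=1$ in (20) shows that $\lambda\ne0$.

(a) For $h=1$, $\lambda$ is proportional to $\sigma$. For $h\ge2$, equal weights and $p(\sigma)=\sigma-1$ would give $\sum_i(\sigma^i)^2(\sigma^i-1)=0$. Since $\sum_i(\sigma^i-1)=0$, this sum equals $\sum_i(\sigma^i+1)(\sigma^i-1)^2$, which is positive.

(b) Agents with equal scales have equal weights. Let $\Sigma_-$ be the set of scales with negative weight, and suppose that $|\Sigma_-|<\lfloor(h-1)/2\rfloor$. Then

$$p(\sigma)=(\sigma-1)^2\prod_{c\in\Sigma_-}(\sigma-c)^2$$

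has degree less than $h$. All terms in (20) are nonnegative and their sum is zero. Hence $\lambda_i\le0$ whenever $\sigma^i\ne1$. Taking $p=(\sigma-1)^2$ now shows that $\lambda_i=0$ whenever $\sigma^i\ne1$. Thus $1\in\Sigma$, and the nonzero polynomial $q$ has at least $|\Sigma|-1$ roots, which forces $|\Sigma|=h$. In the exceptional case, apply (20) to the Lagrange basis of $\Sigma$.

(c) In the variable $\xi$, (20) becomes

$$\frac1N\sum_i(1+\epsilon\xi_i)^3\,\tilde q(\xi_i)\,p(\xi_i)=p(0),\qquad\deg p<h.$$

The matrix of this linear system converges to the invertible moment matrix of $\nu$. The stated polynomial solves the limiting system. ∎

*Remark 3:* The law $\nu$ has mean zero, so the limit in (c) is the constant $1$ for $h\le2$. For $h\ge3$, the limit is orthogonal to $\xi^2$ and has mean $1$, so it is not constant. Three hidden layers is therefore the exact depth at which a vanishing imbalance stops being harmless. For five agents with $\xi=(-2,-1,0,1,2)$ and $h=3$, the weights tend to $(-3,12,17,12,-3)/35$, the Savitzky–Golay smoothing weights [15]. This is a statement about limits. The constants in Theorem 2 are not uniform as $\epsilon\to0$.

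*Corollary 1:* Let the graph be fixed, with $|\Sigma|>h\ge3$. There is a problem in which the rewards are positive multiples of one another, and in which Theorem 2 applies to the critic (17) with $\theta^*$ the unique global *minimizer* of every $J^i$.

*Proof:* By Theorem 3(b), there are $\alpha_i>0$ with $\sum_i\lambda_i\alpha_i<0$. Take one state, actions $a^i\in\{-1,0,1\}$, policies $\pi^i(a^i)\propto\exp(\theta^ia^i)$ with $\Theta^i=[-1,1]$, and rewards $R^i(a)=\alpha_i\sum_j|a^j|$. Then

$$J^i(\theta)=\alpha_i\sum_j\frac{2\cosh\theta^j}{1+2\cosh\theta^j}.$$

The unique minimizer is $\theta^*=0$, where the Hessian is $(2\alpha_i/9)I$. Hence $\theta^*$ is a nondegenerate maximum of $J_\lambda$. Lemma 5 supplies $w^\circ$ for both cases of Theorem 2. ∎

### D. Critics That Preserve the Intended Solutions

Let $Q$ be continuously differentiable on a connected open cone $\mathcal U$, and fix $\theta$. Call $Q$ *faithful* for a fixed matrix $C$ if, for all rewards, every $w\in\mathcal U$ with $\bar Q(w)=\frac1N\sum_iQ^i_\theta$ satisfies $F_w=0$ when $\mu^i=J^i(\theta)$. This asks only that exact solutions be equilibria. It requires no overparameterization.

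*Theorem 4:* The critic is faithful for all fixed $C$ satisfying Assumption 1 if and only if $\bar Q-q_0$ is positively homogeneous of degree one for some $q_0\in\mathcal H$. If $\mathcal U=\mathbb R^K$, then the critic is faithful for a given $C$ that is not doubly stochastic if and only if $\bar Q$ is affine.

*Proof:* When $\mu^i=J^i(\theta)$, (3) and (9) give

$$F_w=\frac1N\sum_i\nabla\bar Q(\sigma^iw)^\top L_\theta\big(Q^i_\theta-\bar Q(\sigma^iw)\big).\tag{21}$$

If $\bar Q-q_0$ is homogeneous of degree one, then $\nabla\bar Q(\sigma w)=\nabla\bar Q(w)$ and $\frac1N\sum_i\bar Q(\sigma^iw)=\bar Q(w)$. This proves both sufficiency claims.

Conversely, fix $w\in\mathcal U$. By (3), every tuple in $\mathcal H^N$ arises as $(Q^i_\theta)_i$ for some rewards. Take a tuple with mean $\bar Q(w)$, then add $q\in\mathcal H$ to entry $i$ and subtract it from entry $j$. For a faithful critic, (21) vanishes for both tuples. Since $L_\theta\mathcal H=\mathcal H$,

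$$\nabla\bar Q(\sigma^iw)=\nabla\bar Q(\sigma^jw).$$

If $\mathcal U=\mathbb R^K$ and $\sigma^i<\sigma^j$, iteration gives $\nabla\bar Q(w)=\nabla\bar Q((\sigma^i/\sigma^j)^kw)\to\nabla\bar Q(0)$. Thus $\bar Q$ is affine.

If $Q$ is faithful for all $C$, the matrices $C=\sigma\mathbf 1^\top/N$ realize every ratio $\sigma^i/\sigma^j$. Hence $\nabla\bar Q$ is constant on rays, and

$$\bar Q(cw)=q_0(w)+c\,\nabla\bar Q(w)w,\qquad q_0(w)=2\bar Q(w)-\bar Q(2w),$$

for all $c>0$. The derivative of $q_0$ vanishes, so $q_0$ is constant. ∎

*Remark 4:* Suppose that each hidden layer divides its preactivation vector by its norm. This is a form of layer normalization [16] with no trainable gain or stabilizing constant. The last hidden layer is then invariant under positive scaling of $w$, so $Q$ is homogeneous of degree one at every depth. Such a critic is regular for $\operatorname{span}\{\sigma\}$ wherever it is smooth and the vectors $y_h(x)$ are linearly independent. Theorem 2 then holds with $\lambda_i=1/N$. Local boundedness can be arranged by clipping the gradient near the singular set, which does not affect a neighborhood of the points $\sigma w^\circ$.

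## VI. Case Study

All examples use the equal-split rule. The numbers are evaluations of (6), not simulation results.

### A. Directed Graph With Fixed Topology

Take four agents with self-loops and the edges

$$1\to2,\quad2\to1,\quad2\to3,\quad3\to1,\quad3\to2,\quad3\to4,\quad4\to1,\quad4\to2.$$

Then $d=(2,3,4,3)$ and $\sigma=\frac4{47}(18,18,8,3)$. The weights are as follows.

| Critic | $\lambda_1=\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $\sum_i\lambda_i$ |
|---|---|---|---|---|
| Linear or normalized | 0.250 | 0.250 | 0.250 | 1 |
| ReLU, $h=1$ | 0.204 | 0.091 | 0.034 | 0.532 |
| ReLU, $h=2$ | 0.085 | 1.207 | 0.672 | 2.047 |
| ReLU, $h=3$ | 0.047 | 2.359 | −4.794 | −2.341 |

For $h=3$, applying (20) to the Lagrange basis gives the exact values

$$\lambda_1=\lambda_2=\tfrac7{64}\big(\tfrac{47}{72}\big)^2,\qquad\lambda_3=\tfrac{35}{32}\big(\tfrac{47}{32}\big)^2,\qquad\lambda_4=-\tfrac5{16}\big(\tfrac{47}{12}\big)^2.$$

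Their sum is negative. If all four agents have the *same* reward, the consensus critic is about $-2.34$ times the true action value function, up to an additive constant. In particular, the construction in Corollary 1 works here with all $\alpha_i=1$.

### B. Directed Graphs With Changing Topologies

Take two agents with self-loops. Let the first graph have the edge $1\to2$ and the second the edge $2\to1$, and let $h=1$. If the graphs alternate, each agent passes through the scales $4/3$ and $2/3$, and $\lambda_1=\lambda_2>0$.

If the first graph is used twice in each period of three steps, the scale vectors are $(8,6)/7$, $(4,10)/7$, and $(2,12)/7$. For $h=1$, (6) makes $\lambda_i$ proportional to $\sum_t\sigma^i_t$. The objective is therefore a positive multiple of $J^1+2J^2$.

### C. Dense Random Graphs

Join each pair of agents in both directions, independently with probability $1/2$. With probability tending to one, the graph is connected and $\sigma^i=d_i/d_{\rm av}$, where $d_{\rm av}$ is the mean degree. Put $\xi_i=2(d_i-d_{\rm av})/\sqrt N$, so that $\epsilon=\sqrt N/(2d_{\rm av})\to0$ in probability.

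Two degrees share only one edge, so their standardized values converge, with all moments, to independent standard normals. By Chebyshev's inequality, the empirical law and moments of the $\xi_i$ converge in probability to those of a standard normal variable $Z$. For $h=3$, Theorem 3(c) gives

$$\tilde q(\xi)\to(3-\xi^2)/2.$$

Thus the fraction of agents with negative weight tends in probability to $\mathbb P(|Z|>\sqrt3)\approx8.3\%$, although the graph becomes balanced in the limit.

## VII. Conclusion

When a critic is trained at the push-sum numerator, its architecture helps determine the objective of the team. Critics homogeneous of degree one give equal weights. ReLU networks without deeper biases give powers of the Perron vector, and ReLU networks with biases give Christoffel–Darboux weights of both signs. These results are consistent with the linear theory of [6]. With a neural critic, one should normalize the hidden layers or evaluate the TD step at the ratio, as in [4].

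The convergence results concern regular parameters, and they require either a nearby initialization or small rewards. Underparameterized networks, limits whose activation patterns differ between scales, and aperiodic switching remain open.

## Appendix: Stochastic Approximation

*Proof of Lemma 3:* We may assume that $T>t_0$ and $\varepsilon\le1$. Note that $\gamma_t\le\beta_t\le\varepsilon$ for $t\ge t_0$.

*Disagreement.* Let $H^i_t=\tilde\delta^i_t\nabla_wQ(x_t;\tilde w^i_t)$ and $\hat H_t=\frac1N\sum_iH^i_t$. These are bounded for $t_0\le t<T$. Column stochasticity gives $\hat w_{t+1}=\hat w_t+\beta_t\hat H_t$, and so

$$\Delta^i_{t+1}=\sum_jc_{ij}(t)\Delta^j_t+\beta_t\big(H^i_t-\sigma^i_{t+1}\hat H_t\big).$$

Both terms on the right sum to zero over $i$. By (1), for $t_0\le t\le T$,

$$\|\Delta_t\|\le M_0\rho^{t-t_0}\|\Delta_{t_0}\|+O\Big(\sum_{l=t_0}^{t-1}\rho^{t-1-l}\beta_l\Big).$$

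This proves the stated bound on $\Delta_t$. Lemma 1 also gives $o^i_t-\sigma^i_t=O(\rho^t)$. Each $o^i_t$ is positive, so $\inf_to^i_t>0$. From (5d), for $t_0\le t<T$,

$$w^i_{t+1}-\hat w_{t+1}=O(\rho^t+\|\Delta_t\|+\beta_t).$$

Put $\chi_t=\|\Delta_t\|+\max_i\|w^i_t-\hat w_t\|$. Since $\beta_t$ is nonincreasing, $\sum_{t_0\le t<T}\beta_t\chi_t=O(\varepsilon)$. Also $\chi_t\to0$ on $\{T=\infty\}$.

*Replacement.* For small $\varepsilon$, the projections are inactive before time $T$. In the increment of $\zeta_t$, replace $\tilde w^i_t$ by $\sigma^i_t\hat w_t$ and $w^i_t$ by $\hat w_t$. This changes the increment by $O(\beta_t\chi_t)$. For small $\chi_t$ this follows from smoothness, and otherwise it follows from boundedness.

Let $\mathsf x_t=(x_t,t\bmod\tau)$. Taylor's formula gives

$$f(\zeta_{t+1})-f(\zeta_t)=\beta_t\,\mathsf a(\zeta_t,\mathsf x_t)+\gamma_t\,\mathsf b(\zeta_t,\mathsf x_t)+\mathsf m_{t+1}+O(\beta_t\chi_t+\beta_t^2),$$

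where $\mathsf a$ and $\mathsf b$ are smooth in $\zeta$, and $\mathsf m_{t+1}$ is a martingale difference of size $O(\beta_t)$.

*Averaging.* Given the past, $\mathsf x_{t+1}$ is drawn from a transition matrix $\mathsf P_{\theta_t}$. This matrix is irreducible because $P^{\theta_t}$ is irreducible and aperiodic. Its stationary law $\nu_\theta$ is the product of $D_\theta\mathbf 1$ and the uniform law on the phases. The means of $\mathsf a$ and $\mathsf b$ under $\nu_\theta$ are $\partial_zf\,F$ and $\partial_\theta f\,g$.

We use the Poisson equation method of [17]. The function $\hat{\mathsf a}=(I-\mathsf P_\theta+\mathbf 1\nu_\theta^\top)^{-1}\mathsf a$ is smooth in $\zeta$ and satisfies $\mathsf a-\partial_zf\,F=\hat{\mathsf a}-\mathsf P_\theta\hat{\mathsf a}$. Hence

$$\begin{aligned}\beta_t(\mathsf a-\partial_zf\,F)(\zeta_t,\mathsf x_t)={}&\beta_t\big[\hat{\mathsf a}(\zeta_t,\mathsf x_{t+1})-(\mathsf P_{\theta_t}\hat{\mathsf a})(\zeta_t,\mathsf x_t)\big]\\&+\big[\beta_t\hat{\mathsf a}(\zeta_t,\mathsf x_t)-\beta_{t+1}\hat{\mathsf a}(\zeta_{t+1},\mathsf x_{t+1})\big]\\&+O(\beta_t^2+\beta_t-\beta_{t+1}).\end{aligned}$$

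The same decomposition holds for $\mathsf b$ with the stepsizes $\gamma_t$.

Thus $E_t$ is the sum of three parts: a stopped martingale with increments $O(\beta_t)$, a telescoping term of size $O(\varepsilon)$ that converges on $\{T=\infty\}$, and a series with absolute sum $O(\varepsilon)$. Doob's inequality and the $L^2$ martingale convergence theorem finish the proof. ∎
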